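# Non-real eigenvalues of generic Hermitian matrix functions with bounded rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Terán, Dmytryshyn, and Dopico proved that generic Hermitian $n\times n$ pencils with rank at most $r<n$ have only real eigenvalues. We determine how far this extends to Hermitian matrix functions $f_0A_0+\dots+f_kA_k$, where the $f_i$ are fixed, linearly independent, real analytic functions. If, up to a common factor and a real change of variable, the $f_i$ span the polynomials of degree at most $k$, then it extends, in the new variable. For every other choice, and all $n>r\ge1$, at least $r$ pairs of non-real eigenvalues occur on a nonempty open set. When the $f_i$ parametrize a smooth linearly normal curve of degree $\delta$, the largest generic number of pairs on the curve is exactly the minimum of $r(\delta-k)$ and the largest number for regular $r\times r$ functions. For genus $g$, $\delta\ge2g$, and even $r$, it is $rg$. Linear normality cannot be dropped: one linear constraint on the coefficients of Hermitian matrix polynomials of even degree $\delta\ge4$ can give an open set with $r\delta$ non-real eigenvalues.

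## 1. Introduction

The eigenstructures that are *generic* in a set of pencils or matrix polynomials are those that appear on open subsets of it, and so survive all small perturbations within the set. For sets defined by a bound on the rank they are often unexpected. They have been described, among other cases, for:

- Singular square pencils [15], and pencils with bounded rank [6].
- Matrix polynomials with bounded rank and degree [7].
- Symmetric matrix polynomials with bounded rank and odd grade [4].
- Hermitian pencils with bounded rank [5].

The Hermitian case stands out. De Terán, Dmytryshyn, and Dopico showed that any possible number of pairs of non-real eigenvalues is generic for regular Hermitian pencils. Under a bound $r<n$ on the rank, however, no generic eigenstructure has a non-real eigenvalue [5, Ths. 4.1 and 5.1]. The reason is that a small perturbation can always trade a pair of such eigenvalues for an increase in a minimal index [5, Prop. 3.5(c)].

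Pencils are the simplest functions in the *split form*

$$\mathcal H(\lambda)=f_0(\lambda)A_0+\dots+f_k(\lambda)A_k,\qquad A_i=A_i^*\in\mathbb C^{n\times n},\tag{1.1}$$

in which nonlinear eigenvalue problems are usually posed [2, 10]. The scalar functions $f_i$ are fixed and the coefficients $A_i$ are perturbed. We ask for which $f_i$ a bound $r<n$ on the rank removes the non-real eigenvalues, and how many remain when it does not.

The answer depends on the smallest projective variety containing the points $[f_0(\lambda):\dots:f_k(\lambda)]$. When this is a curve of degree $\delta$, we set $\Delta=\delta-k$ and count eigenvalues at all its smooth points. For $1\le r<n$ we prove the following.

- Generic eigenvalues are real, in a suitable variable, when (1.1) is a general matrix polynomial in that variable up to a scalar factor. In every other case, at least $r$ non-real pairs occur on an open set (Theorem 6.1).
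- For a linearly normal curve, at most $r\Delta$ pairs occur generically. If the curve is also smooth, this bound is attained whenever a regular $r\times r$ function can have that many pairs (Theorem 4.2 and Corollary 4.3). For such curves of large degree, $\Delta$ is the genus. The absence of non-real eigenvalues in [5] is thus the genus zero case of an exact formula.
- For smooth curves with $\delta\le2k-2$ and even $r$, the bound $r\Delta$ holds if and only if the curve is linearly normal (Theorem 5.1). Without this property, all $r\delta$ eigenvalues can be non-real on an open set, even when $\Delta=1$ (Example 3).

To our knowledge, these questions have not been considered for general split forms. Several of our tools have precedents. Choosing one eigenvalue from each conjugate pair is the idea behind symmetric factorizations of Hermitian matrix polynomials [9]. The study of matrices of linear forms with bounded rank through associated sheaves is developed in [8]. Lemma 3.6 is a Hermitian counterpart of [13, Prop. 1.4]. Varieties of minimal degree, which for curves means $\Delta=0$, also mark the boundary in a different problem, on sums of squares [3].

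Section 2 fixes the notation, and Section 3 contains the auxiliary results. The bounds for curves are proved in Section 4, and the need for linear normality in Section 5. Section 6 deals with arbitrary scalar functions, Section 7 gives examples, and Section 8 summarizes the results and their limits.

## 2. Basic definitions and notation

Let $\Omega\subseteq\mathbb C$ be a connected open set, symmetric about $\mathbb R$. We assume that $f_0,\dots,f_k$, with $k\ge1$, are holomorphic on $\Omega$, real on $\Omega\cap\mathbb R$, linearly independent, and without common zeros. The *rank* of (1.1) is the largest rank of $\mathcal H(\lambda)$. If it equals $r$, an *eigenvalue* is a point where the rank is less than $r$. Its *multiplicity* is the least order of vanishing of the $r\times r$ minors there. Eigenvalues are always counted with multiplicity. A square matrix function of full rank is *regular*.

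Set $\varphi=[f_0:\dots:f_k]:\Omega\to\mathbb P^k$, and let $Z$ be the Zariski closure of $\varphi(\Omega)$. This variety is irreducible, invariant under conjugation, and *nondegenerate*, that is, not contained in a hyperplane.

Let $V$ be the space of complex linear forms in $x_0,\dots,x_k$. We identify (1.1) with the matrix $\sum x_iA_i\in V^{n\times n}$. Its rank on $Z$ is the rank of (1.1). The operation $*$ transposes a matrix and conjugates the coefficients of its entries, so that $\mathcal M^*(p)=\mathcal M(\bar p)^*$.

We write $\mathrm{HERM}^Z_n(r)$ for the set of Hermitian elements of $V^{n\times n}$ with rank at most $r$ on $Z$, with the Euclidean topology. *Congruence* means $\mathcal H\mapsto Q^*\mathcal HQ$ with $Q$ constant and invertible.

A *real curve* is an irreducible nondegenerate curve $Y\subseteq\mathbb P^k$ that is invariant under conjugation and has infinitely many real points. If $\dim Z=1$, then $Z$ is a real curve. We denote the degree of $Y$ by $\delta$, and set

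$$\Delta:=\delta-k .$$

Then $\Delta\ge0$, with equality exactly for rational normal curves [11, Lect. 18].

Let $K$ be the field of rational functions on $Y$, and let $\mathcal O_p\subset K$ be the ring of those regular at $p$. Among the quotients of forms on $Y$ that are homogeneous of degree one, consider the module $L_p:=\mathcal O_pV$. It is generated by any linear form not vanishing at $p$. We have $\bigcap_p\mathcal O_p=\mathbb C$. The curve is *linearly normal* if

$$\bigcap_{p\in Y}L_p=V,$$

that is, if $H^0(Y,\mathcal O_Y(1))=V$. Rational normal curves and complete intersections have this property. If $Y$ is smooth and linearly normal, of genus $g$, and $\delta\ge2g-1$, then $\Delta=g$ by the Riemann–Roch theorem.

The *eigenvalues on $Y$* of a matrix of linear forms are the smooth points of $Y$ where its rank drops, with multiplicities defined as above. Thus all branches of the $f_i$ are included, and the finitely many singular points of $Y$ are left out. For Hermitian $\mathcal H$, the points $p$ and $\bar p$ have the same multiplicity. We denote by $\nu(\mathcal H)$ the number of pairs of non-real eigenvalues on $Y$.

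**Definition 2.1.** For $1\le r<n$, let $N_Y(n,r)$ be the least $m$ such that the elements with rank $r$ and $\nu\le m$ are dense in $\mathrm{HERM}^Y_n(r)$. Let $N_Y^{\rm reg}(r)$ be the largest value of $\nu$ on regular Hermitian elements of $V^{r\times r}$.

Since the level sets of $\nu$ are semialgebraic, $N_Y(n,r)$ is also the largest value that $\nu$ takes throughout a nonempty open subset of $\mathrm{HERM}^Y_n(r)$. Theorem 5.1 in [5] gives $N_{\mathbb P^1}(n,r)=0$.

We will use two classical results.

**Theorem 2.2** (General and uniform position [1, Ch. III, §1]). *Let $C\subset\mathbb P^s$, $s\ge2$, be an irreducible nondegenerate curve of degree $e$.*

(a) *A general hyperplane meets $C$ in $e$ points, any $s$ of which are linearly independent.*

(b) *The monodromy group of these points, as the hyperplane varies, is the full symmetric group.*

(c) *Some tangent hyperplane meets $C$ in exactly $e-1$ distinct points.*

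**Theorem 2.3** (Saint-Donat [14]; see [12, Th. 1.2]). *Let $\Gamma\subset\mathbb P^s$ consist of $e$ points, with $s+1\le e\le2s$, any $s+1$ of which are linearly independent. Then the homogeneous ideal of $\Gamma$ is generated by products of two linear forms.*

Finally, $V^{r\times r}$ is the complexification of its Hermitian part. Hence a complex algebraic subset of codimension $c$ meets the Hermitian part in real codimension at least $c$. In particular, every nonempty Zariski open subset of $V^{r\times r}$ contains an open dense set of Hermitian elements.

## 3. Some technical results

Throughout this section $Y$ is a real curve.

**Lemma 3.1.** *The elements of rank exactly $r$ are dense in $\mathrm{HERM}^Y_n(r)$. Up to a simultaneous permutation of rows and columns, each of them has the form*

$$\mathcal H=\begin{bmatrix}\mathcal R&\mathcal U\\ \mathcal U^*&\mathcal U^*\mathcal R^{-1}\mathcal U\end{bmatrix}\quad\text{on }Y,\tag{3.1}$$

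*with $\mathcal R\in V^{r\times r}$ regular. Moreover, $N_Y(n,r)\le N_Y^{\rm reg}(r)\le r\delta/2$.*

*Proof.* If $\operatorname{rank}\mathcal H<r$, some coordinate vector $e$ lies outside the column space of $\mathcal H/x_0$ over $K$. Adding $\varepsilon x_0ee^*$, with $\varepsilon\neq0$ real, increases the rank by one. Repeating this proves density.

If the rank is $r$, choose $r$ independent columns. The corresponding rows are independent too, so the principal submatrix $\mathcal R$ that they determine is regular. Its Schur complement vanishes, which gives (3.1). Since $\det\mathcal R$ is an $r\times r$ minor of $\mathcal H$, we have $\nu(\mathcal H)\le\nu(\mathcal R)$. Bézout's theorem gives $\nu(\mathcal R)\le r\delta/2$. ∎

In the rest of the section we assume $k\ge2$. We call $\mathcal R\in V^{r\times r}$, Hermitian or not, *simple* if $\det\mathcal R$ has exactly $r\delta$ distinct zeros on $Y$. These are then simple zeros at smooth points. The simple elements form a Zariski open set $\mathcal S_r$, which contains the general diagonal ones.

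At each eigenvalue $p$ of $\mathcal R\in\mathcal S_r$ there are a nonzero column $\xi_p$ and a nonzero row $\eta_p$, unique up to scalars, with $\mathcal R(p)\xi_p=0$ and $\eta_p\mathcal R(p)=0$. For a column $u$ and a row $w$ with $r$ entries in $V$, define the sets of eigenvalues

$$\operatorname{supp}u=\{p:\eta_pu(p)\ne0\},\qquad \operatorname{supp}w=\{p:w(p)\xi_p\ne0\}.$$

The adjugate of $\mathcal R(p)$ is a nonzero multiple of $\xi_p\eta_p$. Therefore $w\mathcal R^{-1}u$ has a pole at $p$ if and only if $p$ lies in both supports.

If $\mathcal R$ is Hermitian, we may take $\eta_{\bar p}=\xi_p^*$, and then $\operatorname{supp}u^*$ is the conjugate of $\operatorname{supp}u$. Consequently,

$$u^*\mathcal R^{-1}u\in V\ \Longrightarrow\ \operatorname{supp}u\cap\operatorname{supp}u^*=\emptyset\ \Longrightarrow\ |\operatorname{supp}u|\le\nu(\mathcal R).\tag{3.2}$$

The next lemma bounds the support from below.

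**Lemma 3.2.** (a) *There is a nonempty Zariski open set $\mathcal G_r\subseteq\mathcal S_r$ such that, for $\mathcal R\in\mathcal G_r$, any $rk$ of the functionals $u\mapsto\eta_pu(p)$ are independent on the $rk$-dimensional space $V^r/\mathcal R\mathbb C^r$. In particular,*

$$|\operatorname{supp}u|\ge r\Delta+1\qquad\text{for all }u\in V^r\setminus\mathcal R\mathbb C^r.\tag{3.3}$$

(b) *The variety $\widetilde{\mathcal S}_r$ of simple elements together with an ordering of their eigenvalues is irreducible.*

*Proof.* The functionals $u\mapsto\eta u(p)$, for $p\in Y$ and $\eta\ne0$, form the Segre image of $Y\times\mathbb P^{r-1}$ in $\mathbb P^{r(k+1)-1}$. This is an irreducible nondegenerate variety of dimension $r$. Each column of $\mathcal R$ defines a hyperplane, and $(p,\eta)$ lies on all $r$ hyperplanes exactly when $\eta\mathcal R(p)=0$.

By Bertini's theorem [11, Prop. 18.10], $r-1$ general columns cut out an irreducible nondegenerate curve in $\mathbb P^{rk}$. The last column cuts a hyperplane section of this curve. Theorem 2.2(a) now gives the independence. If $|\operatorname{supp}u|\le r\Delta$, then at least $r\delta-r\Delta=rk$ of the functionals vanish at $u$, so $u\in\mathcal R\mathbb C^r$.

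By Theorem 2.2(b), moving the last column alone realizes every permutation of the eigenvalues. Hence the covering $\widetilde{\mathcal S}_r$ of $\mathcal S_r$ is connected. Being smooth, it is irreducible. ∎

We call a regular Hermitian $\mathcal R\in V^{r\times r}$ *rigid* if every $u\in V^r$ with $u^*\mathcal R^{-1}u\in V$ belongs to $\mathcal R\mathbb C^r$.

**Lemma 3.3.** *Let $W$ be a nonempty open set of Hermitian elements of $V^{r\times r}$, all of them rigid, and let $n>r$. The elements of $\mathrm{HERM}^Y_n(r)$ whose leading $r\times r$ block $\mathcal R$ lies in $W$ form a nonempty open set. Each of them is congruent to $\mathcal R\oplus0$.*

*Proof.* The set is open and contains $\mathcal R\oplus0$. Its elements have the form (3.1). The diagonal entries of the last block show that $u^*\mathcal R^{-1}u\in V$ for each column $u$ of $\mathcal U$. So $\mathcal U=\mathcal RC$ with $C$ constant, and $\mathcal H=[I\ \ C]^*\mathcal R\,[I\ \ C]$. ∎

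**Proposition 3.4.** *The Hermitian $\mathcal R\in\mathcal G_r$ with $\nu(\mathcal R)=m$ form an open set. If $m\le r\Delta$, all of them are rigid.*

*Proof.* Simple eigenvalues vary continuously, and they form a set invariant under conjugation. So $\nu$ is locally constant on simple Hermitian elements. Rigidity follows by comparing (3.2) with (3.3). ∎

So far we have not used that $Y$ has real points. We use it now, to find the values of $m$ that occur.

**Lemma 3.5.** (a) *There is a simple real linear form $\ell$ with $\nu(\ell)\le\Delta/2$.*

(b) *If $\Delta\ge1$ and $U$ is a nonempty open set of non-real smooth points of $Y$, there is a simple real linear form $\ell$ with a zero in $U$ and $1\le\nu(\ell)\le\Delta$.*

(c) *There is a simple Hermitian $2\times2$ element with $\nu=\delta$.*

(d) *If $\mathcal R_1,\dots,\mathcal R_s$ are simple and Hermitian, with total size $r$, then arbitrarily close to $\bigoplus\mathcal R_i$ there is a Hermitian $\mathcal R\in\mathcal G_r$ with $\nu(\mathcal R)=\sum\nu(\mathcal R_i)$.*

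*Proof.* By Theorem 2.2(a), the $k$-tuples of points that span a hyperplane meeting $Y$ in $\delta$ distinct points form a nonempty Zariski open subset of $Y^k$. The real points are Zariski dense in $Y$, so there is such a tuple of real points. Its hyperplane is real and contains at most $\Delta$ non-real points of $Y$. This proves (a).

The set $\{(p,\bar p):p\in U\}$ is Zariski dense in $Y^2$, because a holomorphic function $F(z,z')$ with $F(z,\bar z)\equiv0$ vanishes identically. So we can also choose a tuple $(p,\bar p,q_3,\dots,q_k)$ with $p\in U$ and all $q_i$ real. Its hyperplane is given by a real form $\ell$ with $1\le\nu(\ell)\le1+\lfloor\Delta/2\rfloor\le\Delta$. This proves (b).

For (c), note that vanishing at a given real point imposes two real conditions on $\ell\in V$, and the real points depend on one real parameter. Vanishing at a given non-real pair imposes four conditions, and these pairs depend on two parameters. So almost every $\ell\in V$ is simple and does neither. Take $\left[\begin{smallmatrix}0&\ell\\ \ell^*&0\end{smallmatrix}\right]$.

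For (d), first perturb the $\mathcal R_i$ so that they have no common eigenvalues. Their direct sum is then simple, and we perturb it into $\mathcal G_r$. Small enough Hermitian perturbations of simple elements do not change $\nu$. ∎

**Lemma 3.6.** *If $Y$ is smooth, the values of $\nu$ on simple Hermitian $r\times r$ elements form an interval of integers. Its least element is at most $r\Delta/2$, and its largest is $N^{\rm reg}_Y(r)$.*

*Proof.* The bound on the least value follows from Lemma 3.5(a),(d). Simple elements are dense, and small perturbations of a regular element cannot decrease $\nu$. This gives the largest value.

Let $D$ be the complement of $\mathcal S_r$. Since $Y$ is smooth, $\mathcal R\in D$ if and only if $\det\mathcal R$ and its derivative, in a local parameter, vanish at some $p$. This holds if and only if there are nonzero $\xi,\eta$ with

$$\mathcal R(p)\xi=0,\qquad\eta\mathcal R(p)=0,\qquad\eta\mathcal R'(p)\xi=0 .$$

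Indeed, if $\mathcal R(p)$ has nullity one this is Jacobi's formula, and for larger nullity both conditions always hold.

The matrices $\mathcal R(p)$ and $\mathcal R'(p)$ can be prescribed arbitrarily. So for fixed $(p,\xi,\eta)$ the displayed equations impose exactly $2r$ independent linear conditions. Thus $D$ is the image of a vector bundle over $Y\times\mathbb P^{r-1}\times\mathbb P^{r-1}$, and it is irreducible.

Let $D'\subseteq D$ be the Zariski closed set where $\det\mathcal R$ vanishes identically or has at most $r\delta-2$ distinct zeros. A diagonal element with one entry as in Theorem 2.2(c), and the others general, lies in $D\setminus D'$. Hence $D'$ has codimension at least two in $V^{r\times r}$, and the Hermitian elements outside $D'$ form a connected set $T$.

Near each point of $T$, the function $\nu$ takes at most two values, and they are consecutive. Suppose that the simple elements omit an intermediate value $m$. Then the closures in $T$ of those with $\nu<m$ and of those with $\nu>m$ are disjoint, nonempty, and cover $T$. This contradicts connectedness. ∎

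## 4. The case of algebraic curves

We begin with the lower bounds, which do not require linear normality.

**Theorem 4.1** (Lower bounds). *Let $Y$ be a real curve and $1\le r<n$.*

(i) *If $\Delta\ge1$, then $N_Y(n,r)\ge r$.*

(ii) *$N_Y(n,r)\ge r\min\{\Delta,\delta/2\}-\delta$.*

(iii) *If $Y$ is smooth, then $N_Y(n,r)\ge\min\{r\Delta,N_Y^{\rm reg}(r)\}$.*

*Proof.* There is nothing to prove if $\Delta=0$, so we may assume $\Delta\ge1$, and hence $k\ge2$. By Proposition 3.4 and Lemma 3.3, every Hermitian $\mathcal R\in\mathcal G_r$ with $\nu(\mathcal R)\le r\Delta$ gives $N_Y(n,r)\ge\nu(\mathcal R)$.

For (i), apply Lemma 3.5(d) to $r$ copies of the form in Lemma 3.5(b).

For (ii), apply it to $t$ blocks from Lemma 3.5(c) and $r-2t$ copies of the form in Lemma 3.5(a). The resulting value of $\nu$ is at most $r\Delta$ for $t=0$. It increases by at most $\delta$ when $t$ increases by one, and it is at least $(r-1)\delta/2$ for $t=\lfloor r/2\rfloor$. Take the largest $t$ for which it does not exceed $r\Delta$.

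For (iii), Lemma 3.6 provides a simple Hermitian element with $\nu=\min\{r\Delta,N_Y^{\rm reg}(r)\}$, which we perturb into $\mathcal G_r$. ∎

For the upper bound, we factor $\mathcal H=\mathcal X^*\mathcal R\mathcal X$ and perturb only $\mathcal X$. The perturbations are taken in a linear space chosen so that the product remains a matrix of linear forms.

**Theorem 4.2** (Upper bound). *If $Y$ is a linearly normal real curve and $1\le r<n$, then $N_Y(n,r)\le r\Delta$.*

*Proof.* By Lemma 3.1, it suffices to approximate an $\mathcal H$ of the form (3.1) by elements with rank $r$ and $\nu\le r\Delta$. Write

$$\mathcal H=\mathcal X^*\mathcal R\mathcal X,\qquad\mathcal X=[\,I\ \ \mathcal R^{-1}\mathcal U\,]\in K^{r\times n}.$$

*Step 1: the space of perturbations.* For $p\in Y$, let $F_p\subset K^r$ be the $\mathcal O_p$-module generated by the columns of $\mathcal X$, and let $G_p=\mathcal R^{-1}L_p^r$. Since $\mathcal R\mathcal X$ and $\mathcal H$ have entries in $V$,

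$$\mathcal O_p^r\subseteq F_p\subseteq G_p,\qquad F_{\bar p}^*\,\mathcal R\,F_p\subseteq L_p .$$

Let $P$ contain exactly one point from each conjugate pair of non-real smooth points. Define

$$E_p=\{b\in K^r:\ a^*\mathcal Rb\in L_p\text{ for all }a\in F_{\bar p}\}\quad\text{for }p\in P,$$

and $E_p=F_p$ for $p\notin P$. Then $F_p\subseteq E_p$. Also $E_p\subseteq G_p$, because $F_{\bar p}$ contains the coordinate vectors. Moreover,

$$E_{\bar p}^*\,\mathcal R\,E_p\subseteq L_p\qquad\text{for all }p\in Y.\tag{4.1}$$

For $p\in P$ this is the definition. For $\bar p\in P$ it follows by applying $*$. At all other points it is the property of the modules $F_p$ noted above.

Set $\mathcal E=\bigcap_pE_p$. This complex vector space contains the columns of $\mathcal X$. By linear normality, it is contained in $\bigcap_pG_p=\mathcal R^{-1}V^r$, which has dimension $r(k+1)$.

Let $\mathcal M\in\mathcal E^n$, viewed as an $r\times n$ matrix. By (4.1), the entries of $\mathcal M^*\mathcal R\mathcal M$ lie in $\bigcap_pL_p=V$. We obtain a continuous map

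$$\mathcal E^n\to\mathrm{HERM}_n^Y(r),\qquad\mathcal M\mapsto\mathcal M^*\mathcal R\mathcal M,$$

which sends $\mathcal X$ to $\mathcal H$.

*Step 2: a dimension count.* Let $E_p'$ be the $\mathcal O_p$-module generated by $\mathcal E$. Then

$$\mathcal O_p^r\subseteq F_p\subseteq E'_p\subseteq E_p\subseteq G_p .$$

All these modules coincide where $\det\mathcal R\neq0$. The cokernel of $\mathcal R:\mathcal O_Y^r\to\mathcal O_Y(1)^r$ has length $r\delta$, by additivity of the Euler characteristic. Hence $\sum_p\dim G_p/\mathcal O_p^r=r\delta$.

The natural map $\mathcal R^{-1}V^r\to\bigoplus_pG_p/E_p$ has kernel $\mathcal E$. The natural map $\mathcal E\to\bigoplus_pE'_p/\mathcal O_p^r$ has kernel $\mathbb C^r$. Therefore

$$r(k+1)\le r+\sum_p\dim G_p/E_p+\sum_p\dim E'_p/\mathcal O_p^r=r+r\delta-\sum_p\dim E_p/E_p',$$

which gives

$$\sum_p\dim E_p/E'_p\le r\Delta.\tag{4.2}$$

*Step 3: a general perturbation.* At a smooth point $p$, the ring $\mathcal O_p$ is a discrete valuation ring, with maximal ideal $\mathfrak m_p$. So $E'_p$ is free of rank $r$, and $\mathcal E$ maps onto $E_p'/\mathfrak m_pE'_p\cong\mathbb C^r$. The columns of $\mathcal M\in\mathcal E^n$ generate $E'_p$ unless their images form a matrix of rank less than $r$. This failure has codimension $n-r+1\ge2$ in $\mathcal E^n$.

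Except at finitely many points, the map to $\mathbb C^r$ is evaluation at $p$. So, as $p$ runs over the smooth points of the curve, all failures lie in a proper algebraic subset of $\mathcal E^n$. We can thus choose $\mathcal M$ arbitrarily close to $\mathcal X$ whose columns generate $E'_p$ at every smooth point. In particular, $\mathcal M^*\mathcal R\mathcal M$ has rank $r$.

Fix $p\in P$ and a generator $\ell$ of $L_p$. Let the columns of $B$ be a basis of $F_{\bar p}=E'_{\bar p}$. Then the columns of $B'=\ell\,\mathcal R^{-1}(B^*)^{-1}$ are a basis of $E_p$. Write a basis of $E'_p$ as $B'J$ with $J\in\mathcal O_p^{r\times r}$. The order of $\det J$ at $p$ is $\dim E_p/E'_p$.

By the choice of $\mathcal M$, we have $\mathcal M=BM_1=B'JM_2$. Here $M_1$ has entries in $\mathcal O_{\bar p}$ and rank $r$ at $\bar p$, while $M_2$ has entries in $\mathcal O_p$ and rank $r$ at $p$. Hence

$$\mathcal M^*\mathcal R\mathcal M=\ell\,M_1^*JM_2 .$$

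It follows that the multiplicity of $p$ as an eigenvalue is $\dim E_p/E'_p$. Summing over $P$ and using (4.2), we get $\nu(\mathcal M^*\mathcal R\mathcal M)\le r\Delta$. ∎

**Corollary 4.3** (The exact number of non-real eigenvalues). *Let $Y$ be a linearly normal real curve and $1\le r<n$.*

(i) *If $Y$ is smooth, then*
$$N_Y(n,r)=\min\{r\Delta,\ N^{\rm reg}_Y(r)\}.$$

(ii) *If $Y$ is smooth and $r$ is even, then $N_Y(n,r)=r\min\{\Delta,\delta/2\}$. This equals $rg$ if $Y$ has genus $g$ and $\delta\ge2g$.*

(iii) *If $\Delta\le1$, then $N_Y(n,r)=r\Delta$, whether or not $Y$ is smooth.*

*Proof.* Combine Lemma 3.1 with Theorems 4.1 and 4.2. For (ii), when $\Delta\geq1$, Lemma 3.5(c),(d) gives $N_Y^{\rm reg}(r)=r\delta/2$ for even $r$. ∎

For smooth curves with $\delta\ge2k$ we have $r\Delta\ge r\delta/2$. Lemma 3.1 and Theorem 4.1(iii) then give $N_Y(n,r)=N_Y^{\rm reg}(r)$, with or without linear normality. In this range, singular functions can generically have as many non-real eigenvalues as regular ones of the same rank.

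## 5. The case of curves that are not linearly normal

For smooth curves with $\delta\le2k-2$, the hypothesis of Theorem 4.2 is also necessary.

**Theorem 5.1** (Necessity of linear normality). *Let $Y$ be a smooth real curve with $\delta\le2k-2$, and let $1\le r<n$. Assume that $N_Y^{\rm reg}(r)>r\Delta$, which holds for every even $r$. Then $N_Y(n,r)=r\Delta$ if $Y$ is linearly normal, and $N_Y(n,r)>r\Delta$ otherwise.*

*Proof.* The condition on the degree means $\delta\ge2\Delta+2$. So for even $r$ we have $N_Y^{\rm reg}(r)=r\delta/2>r\Delta$. By Corollary 4.3, it remains to consider a curve that is not linearly normal. We show that general Hermitian elements with $\nu=m:=r\Delta+1$ are rigid.

*Step 1: the scalar case.* Fix $\ell\in\mathcal G_1$, with set of zeros $\Gamma$. We claim that there are $u,w\in V$ with disjoint supports, each of size $\Delta+1$, such that $wu/\ell\notin V$. Suppose not.

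Let $S\subseteq\Gamma$. By Lemma 3.2(a), the forms supported in $S$ form, modulo $\ell$, a space of dimension $\max\{0,|S|-\Delta\}$. This space has a basis of forms whose supports have size $\Delta+1$: fix $\Delta$ points of $S$ and add each of the others in turn. By bilinearity, $wu/\ell\in V$ whenever $u$ and $w$ have disjoint supports, that is, whenever $wu$ vanishes on $\Gamma$.

Apply Theorem 2.3 in the hyperplane $\ell=0$, which is a $\mathbb P^{k-1}$. It shows that the ideal of $\Gamma$ in $\mathbb P^k$ is generated by $\ell$ and such products $wu$. Hence, in the homogeneous coordinate ring $\mathbb C[Y]$, every form vanishing on $\Gamma$ is divisible by $\ell$.

Take $z\in\bigcap_pL_p$ with $z\notin V$. For large $j$, every section of $\mathcal O_Y(j+1)$ is a form, by Serre's vanishing theorem. So $\ell^jz\in\mathbb C[Y]$ for some $j$, and the least such $j$ is positive. Then $\ell^jz$ vanishes on $\Gamma$, so $\ell^{j-1}z\in\mathbb C[Y]$. This contradiction proves the claim.

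*Step 2: general matrices.* Consider triples $(\mathcal R,S,T)$, where $\mathcal R\in\mathcal S_r$ and $S,T$ are disjoint sets of $m$ eigenvalues. Call a triple *good* if it satisfies the following conditions:

- The columns supported in $S$ form a line modulo $\mathcal R\mathbb C^r$, spanned by some $\tilde u$.
- The rows supported in $T$ form a line modulo $\mathbb C^{1\times r}\mathcal R$, spanned by some $\tilde w$.
- $\tilde w\mathcal R^{-1}\tilde u\notin V$.

The last condition does not depend on the choice of $\tilde u$ and $\tilde w$.

A good triple exists. Take $\mathcal R=\operatorname{diag}(\ell,\ell_2,\dots,\ell_r)$ with general $\ell_i$, and take $u,w$ from Step 1. Let $S$ consist of $\operatorname{supp}u$ and $\Delta$ zeros of each $\ell_i$. Let $T$ consist of $\operatorname{supp}w$ and $\Delta$ other zeros of each $\ell_i$. By Lemma 3.2(a), applied to each diagonal entry, the three conditions hold with $\tilde u=ue_1$ and $\tilde w=we_1^\top$.

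Goodness is a constructible condition, and it is open in the Euclidean topology. Indeed, each of the first two conditions says that $r\delta-m=rk-1$ functionals are independent. When they hold, $\tilde u$ and $\tilde w$ can be chosen continuously. The third says that the forms $\tilde w\operatorname{adj}(\mathcal R)\tilde u,\ x_0\det\mathcal R,\dots,x_k\det\mathcal R$ are independent on $Y$.

On $\widetilde{\mathcal S}_r$, let $S$ be the first $m$ eigenvalues and $T$ the next $m$. By Lemma 3.2(b), the points whose triple is not good lie in a proper subvariety. The projection to $\mathcal S_r$ is finite. So there is a nonempty Zariski open set $\mathcal G_r'\subseteq\mathcal G_r$ over which all triples are good.

*Step 3: Hermitian matrices.* By Lemma 3.6, the Hermitian $\mathcal R\in\mathcal G'_r$ with $\nu(\mathcal R)=m$ form a nonempty open set. Suppose that one of them is not rigid, so that $v^*\mathcal R^{-1}v\in V$ for some $v\in V^r\setminus\mathcal R\mathbb C^r$. By (3.2) and (3.3), the supports of $v$ and $v^*$ are disjoint and have exactly $m$ elements. They give a triple that is not good, which is impossible. Lemma 3.3 now yields $N_Y(n,r)\ge m$. ∎

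## 6. The case of general scalar functions

We return to functions on $\Omega$, which need not satisfy any algebraic relation.

**Theorem 6.1** (The scalar functions with real generic eigenvalues). *Let $f_0,\dots,f_k$ be as in Section 2, and let $1\le r<n$.*

(i) *Suppose that the span of the $f_i$ has a basis $h,h\psi,\dots,h\psi^k$, with $h,\psi$ meromorphic on $\Omega$ and real on the real axis. Then, on a dense subset of $\mathrm{HERM}^Z_n(r)$, every eigenvalue $\lambda\in\Omega$ satisfies $\psi(\lambda)\in\mathbb R\cup\{\infty\}$.*

(ii) *Otherwise, there is a nonempty open subset of $\mathrm{HERM}_n^Z(r)$ whose elements have at least $r$ pairs of eigenvalues $\lambda,\bar\lambda\in\Omega$ with $\varphi(\lambda)$ non-real. In particular, these eigenvalues are non-real.*

*Proof.* In case (i), $Z$ is a rational normal curve, and $\varphi(\lambda)$ is real exactly when $\psi(\lambda)\in\mathbb R\cup\{\infty\}$. The claim is Theorem 4.2 with $\Delta=0$.

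Conversely, suppose that $Z$ is a curve with $\Delta=0$. Then $Z\cong\mathbb P^1$. Conjugation has fixed points on $Z$, so it acts as $t\mapsto\bar t$ in a suitable coordinate $t$. There is a real linear form $\ell$ with a zero of order $k$ at $t=\infty$, and $\ell,\ell t,\dots,\ell t^k$ is a basis of $V$. Composing with $(f_0,\dots,f_k)$ shows that we are in case (i). Thus, in (ii), only two possibilities remain.

*Case 1: $Z$ is a curve with $\Delta\ge1$.* By the open mapping theorem, $\varphi(\Omega)$ contains a nonempty open set $U$ of smooth points that is disjoint from its conjugate. Take $\ell$ from Lemma 3.5(b). By Lemma 3.5(d), there is a Hermitian $\mathcal R\in\mathcal G_r$ close to $\ell I_r$ with $\nu(\mathcal R)\le r\Delta$. It has at least $r$ eigenvalues in $U$, and so do all nearby elements. Proposition 3.4 and Lemma 3.3 give the required open set.

*Case 2: $\dim Z\ge2$.* Cut $Z$ with $\dim Z-1$ general hypersurfaces of degree $2k$. They can be chosen real, because real forms are Zariski dense. By Bertini's theorem, each cut is irreducible and multiplies the degree by $2k$. Each cut is also nondegenerate, since a hyperplane section has the same dimension and smaller degree.

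We obtain an irreducible nondegenerate curve $C\subset Z$, invariant under conjugation, of degree $\delta\ge2k$. Proposition 3.4 and Lemma 3.3 apply to $C$, as they do not require real points. Since $r\delta/2\le r(\delta-k)$, all Hermitian elements of the set $\mathcal G_r$ for $C$ are rigid on $C$. Moreover, $\mathrm{HERM}^Z_n(r)\subseteq\mathrm{HERM}^C_n(r)$. Hence every element of $\mathrm{HERM}^Z_n(r)$ with leading block $\mathcal R\in\mathcal G_r$ is congruent to $\mathcal R\oplus0$.

Choose $\lambda_0$ with $\varphi(\lambda_0)$ non-real. Since $k\ge2$, a nonzero real form $\ell$ vanishes at $\varphi(\lambda_0)$. By Rouché's theorem, every Hermitian $\mathcal R$ close to $\ell I_r$ has at least $r$ eigenvalues near $\lambda_0$, together with their conjugates. The elements of $\mathrm{HERM}^Z_n(r)$ whose leading block is such an $\mathcal R\in\mathcal G_r$ form the required open set. ∎

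## 7. Illustration of the theoretical results

In all the examples, $n>r\ge1$ are arbitrary.

**Example 1** (One square root). Let $q$ be a real polynomial of degree $2g+2$ with simple roots, positive somewhere on $\mathbb R$. The functions

$$1,\ \lambda,\ \dots,\ \lambda^{g+1},\ \sqrt{q(\lambda)}$$

embed the curve $y^2=q(\lambda)$, of genus $g$, by a complete linear system of degree $2g+2$. So $Y$ is smooth and linearly normal, and $\Delta=g$. A general real polynomial of degree $g+1$ with at most one real root is a simple form with $\nu\ge g$. Thus $N_Y^{\rm reg}(r)\ge rg$, and Corollary 4.3 gives $N_Y(n,r)=rg$ for every $r$, odd or even.

**Example 2** (Two singular curves with $\Delta=1$). For $\delta\ge3$, consider $1,\lambda,\dots,\lambda^{\delta-2},\lambda^\delta$. The curve has degree $\delta$ and a cusp at infinity. A function regular at the cusp has no linear term in $1/\lambda$. So an element of $\bigcap_pL_p$ is a polynomial of degree at most $\delta$ with no term in $\lambda^{\delta-1}$, and the curve is linearly normal. Hence $N_Y(n,r)=r$. In particular, the conclusion of [5] already fails for $A+\lambda B+\lambda^3C$.

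The functions $1,\lambda,\sqrt\lambda,\sqrt{\lambda-\sigma}$, with $\sigma\ne0$ real, are up to constant factors those of the `gun` problem in [2]. They parametrize the quartic complete intersection $x_2^2=x_0x_1$, $x_3^2=x_0(x_1-\sigma x_0)$. Again $N_Y(n,r)=r$.

**Example 3** (All eigenvalues non-real with $\Delta=1$). Let $\delta\ge4$ be even. Consider the Hermitian matrix polynomials of degree at most $\delta$ that satisfy

$$\mathcal H(0)=\int_0^1\mathcal H(\lambda)\,d\lambda.\tag{7.1}$$

The scalar functions are $1$ and $\lambda^j-2\lambda/(j+1)$, for $2\le j\le\delta$. The curve $Y$ is the projection of the rational normal curve from the functional $\Lambda(a)=\int_0^1a-a(0)$.

The Hankel matrix $[\Lambda(\lambda^{i+j})]_{i,j=0}^2$ has determinant $-1/270$. For a functional on a secant or tangent line of the rational normal curve, this matrix has rank at most two. So the projection is an embedding, and $Y$ is smooth, of degree $\delta$, with $\Delta=1$.

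Let $W$ be the open set of $r\times r$ polynomials $\mathcal R$ in this class that are positive definite on $\mathbb R$ and have a positive definite coefficient of $\lambda^\delta$. It contains $\bigl(1+\lambda^\delta-\frac{2\lambda}{\delta+1}\bigr)I_r$. Each $\mathcal R\in W$ has $r\delta$ non-real eigenvalues.

To see that $\mathcal R$ is rigid, suppose that $u^*\mathcal R^{-1}u\in V$. Then

$$\mathcal H=\begin{bmatrix}\mathcal R&u\\u^*&u^*\mathcal R^{-1}u\end{bmatrix}$$

satisfies (7.1), and it is positive semidefinite of rank $r$ on $\mathbb R$. Take $v\ne0$ with $\mathcal H(0)v=0$. By (7.1), $\int_0^1v^*\mathcal Hv=0$, so $\mathcal Hv\equiv0$. The last entry of $v$ is nonzero because $\mathcal R(0)$ is invertible. Hence $u\in\mathcal R\mathbb C^r$.

Lemmas 3.1 and 3.3 give $N_Y(n,r)=r\delta/2$. So the largest generic number of pairs is $0$ for unconstrained polynomials, $r$ under the single constraint of Example 2, and $r\delta/2$ under the single constraint (7.1).

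**Example 4** (A delay). For $1,\lambda,e^{-\lambda}$ on $\Omega=\mathbb C$ we have $Z=\mathbb P^2$. In Case 2 of the proof of Theorem 6.1 we may take $\ell=1+e^{-\lambda}$, which has infinitely many non-real zeros. Thus, for every $m$, a nonempty open set of Hermitian functions $A+\lambda B+e^{-\lambda}C$ with rank at most $r$ has at least $m$ non-real eigenvalues.

## 8. Conclusions

Among analytic Hermitian functions in split form, a bound $r<n$ on the rank makes the generic eigenvalues real only for general matrix polynomials, up to a scalar factor and a change of variable. For smooth linearly normal curves we have obtained the largest generic number of non-real eigenvalues, in terms of $r\Delta$ and the corresponding number for regular functions. It does not depend on $n$.

We have not described the complete generic eigenstructures on curves, including minimal indices and signs. For curves that are not linearly normal and have $\delta<2k$, the exact value of $N_Y(n,r)$ remains open in general. Examples 2 and 3 show that it is not determined by $\delta$, $k$, $n$, and $r$.

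## References

[1] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves*, Vol. I, Springer, 1985.

[2] T. Betcke, N. J. Higham, V. Mehrmann, C. Schröder, and F. Tisseur, *NLEVP: A collection of nonlinear eigenvalue problems*, ACM Trans. Math. Software, 39 (2013), Art. 7.

[3] G. Blekherman, G. G. Smith, and M. Velasco, *Sums of squares and varieties of minimal degree*, J. Amer. Math. Soc., 29 (2016), pp. 893–913.

[4] F. De Terán, A. Dmytryshyn, and F. M. Dopico, *Generic symmetric matrix polynomials with bounded rank and fixed odd grade*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 1033–1058.

[5] F. De Terán, A. Dmytryshyn, and F. M. Dopico, *Generic eigenstructures of Hermitian pencils*, SIAM J. Matrix Anal. Appl., 45 (2024). Numbering refers to arXiv:2209.10495.

[6] F. De Terán and F. M. Dopico, *A note on generic Kronecker orbits of matrix pencils with fixed rank*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 491–496.

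[7] A. Dmytryshyn and F. M. Dopico, *Generic complete eigenstructures for sets of matrix polynomials with bounded rank and degree*, Linear Algebra Appl., 535 (2017), pp. 213–230.

[8] D. Eisenbud and J. Harris, *Vector spaces of matrices of low rank*, Adv. Math., 70 (1988), pp. 135–155.

[9] I. Gohberg, P. Lancaster, and L. Rodman, *Matrix Polynomials*, Academic Press, 1982.

[10] S. Güttel and F. Tisseur, *The nonlinear eigenvalue problem*, Acta Numer., 26 (2017), pp. 1–94.

[11] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.

[12] J. Jung and E. Park, *On completely decomposable defining equations of points in general position in $\mathbb P^n$*, arXiv:2007.06893.

[13] K. Ranestad, A. Seigal, and K. Wang, *A real generalized trisecant trichotomy*, arXiv:2409.01356.

[14] B. Saint-Donat, *Sur les équations définissant une courbe algébrique*, C. R. Acad. Sci. Paris Sér. A, 274 (1972), pp. 324–327 and 487–489.

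[15] W. C. Waterhouse, *The codimension of singular matrix pairs*, Linear Algebra Appl., 57 (1984), pp. 227–245.
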